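\documentclass[10pt]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\LT}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ninf}{\nu\to\infty}
\newcommand{\cd}{\xrightarrow{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Two packet lengths, slow transitions, and Diophantine approximation\\ in dense random-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random-access networks on complete partite conflict graphs in which back-off times are exponential and transmission times take two values in an irrational ratio $\vt$. For every such ratio and every component of two or more users, we find the sharp asymptotics of the mean time until the component releases the medium, as the activation rate $\nu$ grows large. For components of two or three users the answer depends on the rational approximations of $\vt$. We also find all limit laws of the scaled escape time. As a consequence, for almost every $\vt$, the scaled transition time between the two dominant states of the four-cycle with a common activation rate has no limiting distribution. It oscillates forever between an exponential law and the law of a Brownian exit time.
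\end{abstract}

\noindent\textbf{Keywords:} wireless random-access networks; hitting times; starvation; insensitivity; Diophantine approximation.

\section{Introduction}
\label{sec1}
In a random-access network each user alternates between back-off periods and transmissions, and a \textit{conflict graph} specifies which users may not transmit together. If back-off times are exponential with rate $\nu$ and transmission times have unit mean, then the stationary probability that a given independent set $I$ is active is proportional to $\nu^{|I|}$. This formula is \textit{insensitive}: it holds whatever the distribution of the transmission times~\cite{LKLW,VBLP}. Insensitivity is the usual justification for taking these times to be exponential.

For large $\nu$ the network stays in one dominant state for a long time, during which the other users starve. Zocca, Borst and van Leeuwaarden~\cite{ZBL12,ZBL14} analyzed this effect on complete partite graphs with exponential transmission times. They showed that a component of $L\geq 2$ users holds the medium for an asymptotically exponential time with mean $\nu^{L-1}/L$, and from this they derived the limit laws of the transition times between components. Later work has treated grids~\cite{NZB}, bipartite graphs~\cite{HNT}, multiple channels~\cite{Z18} and queue-based rates~\cite{BHNS}, again with exponential transmission times.

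Actual traffic often consists of packets of a few fixed sizes, such as data packets and acknowledgments. We therefore ask what becomes of the results of~\cite{ZBL14} when there are \textit{two packet lengths}. If their ratio $\vt$ is irrational, then the transmission time is non-lattice, and the renewal theorem suggests that only the constants should change.

We show that this is wrong already for a component of two users. Its mean escape time is the sum of a term of order $\nu\log\nu$ and a term that measures how well $\vt$ is approximated by fractions. The upper growth exponent in $\nu$ can be any number in $[1,2]$. The scaled escape time converges in distribution if and only if
\[
h\log h\,\|h\vt\|\to\infty\quad\text{as } h\to\infty \text{ through the integers},
\]
where $\|\cdot\|$ is the distance to the nearest integer. So it converges for $\vt=\sqrt2$, but fails to converge for almost every $\vt$. With three users the arithmetic of $\vt$ still affects the mean but not the limit law, and with four or more it affects neither. With three or more packet lengths, convergence is restored for almost every choice of their ratios.

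Two other lines of work are close to ours. First, a component in isolation is a parallel system of independent repairable units. Exponential limits and asymptotic insensitivity under fast repair are classical in reliability theory~\cite{G84,K96}. Our starting point, that the return probabilities of independent regenerative phenomena multiply, goes back to Kingman~\cite{K72}; see~\cite{AB} for its use with fixed discrete renewal processes. Second, Diophantine conditions are known to govern the \textit{error terms} in the renewal theorem~\cite{B15,C83} and in the central limit theorem for finitely supported variables~\cite{DF}. From these papers we borrow the idea of cutting a Fourier integral into windows around the frequencies where the characteristic function is almost one, and of indexing the windows by a lattice. In our problem the renewal process changes with $\nu$, and these windows determine the leading term. We are not aware of earlier results in which Diophantine approximation determines transition times in a random-access network.

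\section{Model description}
\label{sec2}
The users are divided into components $C_1,\dots,C_K$ of sizes $L_1,\dots,L_K$. An idle user of $C_k$ starts a transmission at rate $f_k(\nu)$, provided that no user outside $C_k$ is active. We assume that $f_k(\nu)\to\infty$ as $\ninf$. Transmission times are independent copies of a random variable $B$ with
\[
\PP(B=b_j)=q_j>0,\quad j=1,\dots,r,\qquad \E B=q\cdot b=1,
\]
where $b_1,\dots,b_r>0$ are distinct and $\sum_j q_j=1$. \textit{Throughout, we assume that at least one of the ratios $b_j/b_1$ is irrational.} When $r=2$ we write $\vt=b_2/b_1$.

Following~\cite{ZBL14}, state $(k,l)$ means that $l$ users of $C_k$ are active, and state $0$ that all users are idle. When the network starts in $(k,L_k)$, we give the residual transmission times their stationary distribution: they are independent with density $\PP(B>t)$. For $k_1\neq k_2$ and $1\leq l_2\leq L_{k_2}$, the \textit{transition time} $T(\nu)$ is the time needed to reach $(k_2,l_2)$ from $(k_1,L_{k_1})$. For $l_2=1$ it is the length of the period in which $C_{k_2}$ starves.

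Every such transition passes through state $0$. For a component with $L$ users and activation rate $\nu$, the \textit{escape time} $\tau_L(\nu)$ is the time needed to reach $0$ from the fully active state. We put $M_L(\nu):=\E\tau_L(\nu)$.

Two quantities appear in the results. The first is the minimum of a positive definite quadratic form. For $n\in\Z^r$ define
\begin{equation}\label{eq:Q}
v(n):=n-\frac{\nu}{1+\nu}(q\cdot n)\,b,\qquad Q(n):=\sum_{j=1}^r q_jv_j(n)^2,\qquad \mu(\nu):=\min_{n\neq0}Q(n).
\end{equation}
For $r=2$ we will see in Section~\ref{sec6} that
\begin{equation}\label{eq:mudio}
\mu(\nu)\asymp\min_{h\geq1}\Big(\|h\vt\|^2+\frac{h^2}{\nu^2}\Big),
\end{equation}
where $h$ is an integer and $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. The second quantity is
\[
G_L:=\int_0^\infty\sum_{a}\PP\big(b\cdot N(y)=a\big)^L\,dy\in(0,\infty],
\]
where $N=(N_1,\dots,N_r)$ consists of independent Poisson processes with rates $q_1,\dots,q_r$. For $r=2$ the map $x\mapsto b\cdot x$ is injective on $\Z^2$, so $G_L$ does not depend on $\vt$.

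\section{Main results}
\label{sec3}
We begin with the mean escape time. All limits are for $\ninf$, and $\sim$ means that the ratio tends to one.

\begin{thm}\label{thm1}
Let $r=2$ and let $\vt$ be irrational. Then $G_L<\infty$ for $L\geq3$, and
\[
M_2(\nu)\sim\frac{\nu\log\nu}{4\pi\sqrt{q_1q_2}}+\frac{1}{12\,\mu(\nu)},\qquad
M_3(\nu)\sim G_3\,\nu^2+\frac{\log\nu}{\sqrt3\,\pi\,\mu(\nu)},\qquad
M_L(\nu)\sim G_L\,\nu^{L-1}\quad(L\geq4).
\]
\end{thm}

The next result describes the limit laws, for any finite number of lengths. For $\lambda\in[0,1]$ and $s\geq 0$ let
\[
\LT_\lambda(s):=\frac{1}{(1-\lambda)s+\sqrt{3\lambda s}\,\coth\sqrt{3\lambda s}},
\]
where $x\coth x$ is read as $1$ at $x=0$. We also set $\LT_\lambda(\infty):=0$, which is the limiting value.

\begin{thm}\label{thm2}
Let $r\geq2$, with at least one irrational ratio.
\begin{itemize}
\item[{\rm(a)}] If $L\geq3$, then $\tau_L(\nu)/M_L(\nu)\cd\mathrm{Exp}(1)$.
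\item[{\rm(b)}] All limit points of $\lambda(\nu):=1/(12\mu(\nu)M_2(\nu))$ lie in $[0,1]$. Along every sequence $\ninf$ with $\lambda(\nu)\to\lambda$, we have $\tau_2(\nu)/M_2(\nu)\cd Z_\lambda$, where $Z_\lambda$ has Laplace transform $\LT_\lambda$.
\end{itemize}
\end{thm}

Since $1/\LT_\lambda(s)=1+s-\lambda^2s^2/5+O(s^3)$, the variable $Z_\lambda$ has mean $1$ and variance $1+2\lambda^2/5$. In particular these laws are distinct. The law of $Z_0$ is exponential. The law of $Z_1$ is that of the exit time of a Brownian motion from an interval, started at a uniform point and scaled to unit mean.

Our third result says which values of $\lambda$ occur. Define
\[
\chi(\vt):=\liminf_{h\to\infty}\,h\log h\,\|h\vt\|,\qquad
\iota(\vt):=\sup\{x:\|h\vt\|\leq h^{1-x}\text{ for infinitely many }h\}.
\]
The number $\iota(\vt)$ is the irrationality exponent of $\vt$, which is well known to take every value in $[2,\infty]$.

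\begin{thm}\label{thm3}
Let $r=2$ and let $\vt$ be irrational.
\begin{itemize}
\item[{\rm(a)}] There is a $\Lambda\in[0,1]$ such that the subsequential limits in distribution of $\tau_2(\nu)/M_2(\nu)$ are exactly the $Z_\lambda$ with $0\leq\lambda\leq\Lambda$.
\item[{\rm(b)}] $\Lambda=0$ if and only if $\chi(\vt)=\infty$. This holds for all badly approximable $\vt$, and so for all quadratic irrationals.
\item[{\rm(c)}] $\Lambda=1$ if and only if $\chi(\vt)=0$. This holds for Lebesgue-almost every $\vt$.
\item[{\rm(d)}] $\displaystyle\liminf_{\ninf}\frac{\log M_2(\nu)}{\log\nu}=1$ and $\displaystyle\limsup_{\ninf}\frac{\log M_2(\nu)}{\log\nu}=2-\frac{2}{\iota(\vt)}$.
\end{itemize}
\end{thm}

The following picture is only heuristic, but explains the formulas. The two users have sent different numbers of packets of each length, and these differences perform a planar random walk. The users are idle together when this walk, taken modulo a lattice of covolume about $\nu$, is near the origin. On a round torus of area $\nu$, hitting a point takes an exponential time of order $\nu\log\nu$, compare~\cite{M69}. Here the shape of the torus changes with $\nu$, and each good rational approximation of $\vt$ makes it long and thin for a while. Its length is of order $\mu^{-1/2}$, and crossing it takes a Brownian time of order $1/\mu$.

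Finally we turn to the whole network. The next theorem is the counterpart of Theorems~3.1 and~3.2 in~\cite{ZBL14}.

\begin{thm}\label{thm4}
Let $r\geq2$, with at least one irrational ratio, and let $L_k\geq2$ for all $k\neq k_2$. Then
\[
\E T(\nu)\sim M_{L_{k_1}}\big(f_{k_1}(\nu)\big)+\frac{1}{L_{k_2}f_{k_2}(\nu)}\sum_{k\neq k_2}f_k(\nu)^{L_k}.
\]
Consider a sequence $\ninf$ along which, for all $k\neq k_2$, the limits
\[
\alpha_k:=\lim\frac{M_{L_k}(f_k(\nu))}{\E T(\nu)}\in[0,\infty],\qquad
\gamma_k:=\lim\frac{f_k(\nu)^{L_k}}{\sum_{j\neq k_2}f_j(\nu)^{L_j}},\qquad
\lambda_k:=\lim\lambda(f_k(\nu))\,I_{\{L_k=2\}}
\]
exist. Along this sequence $T(\nu)/\E T(\nu)$ converges in distribution, and the limit has Laplace transform
\[
\frac{\LT_{\lambda_{k_1}}(\alpha_{k_1}s)}{1+(1-\alpha_{k_1})\,s\sum_{k\neq k_2}\gamma_k\LT_{\lambda_k}(\alpha_ks)},\qquad s>0.
\]
\end{thm}

If $r=2$, all rates equal $\nu$ and $L_k=2$ for $k\neq k_2$, then the second term of the mean is $O(\nu)=o(M_2(\nu))$. Hence $\alpha_{k_1}=1$, and we obtain the following.

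\begin{cor}\label{cor}
Let $r=2$ with $\vt$ irrational, let all users have activation rate $\nu$, and let $L_k=2$ for all $k\neq k_2$. Then $\E T(\nu)\sim M_2(\nu)$, and $T(\nu)/\E T(\nu)$ converges in distribution if and only if $\chi(\vt)=\infty$. For almost every $\vt$, each $Z_\lambda$ with $0\leq\lambda\leq1$ is a subsequential limit.
\end{cor}

The corollary covers the four-cycle, and also the starvation of the middle one of three users on a line. With exponential transmission times, both have an exponential limit and a mean of order $\nu$~\cite{ZBL14}.

\subsection*{Structure of the paper}
Section~\ref{sec4} reduces the escape time to the return probability of a single user and gives three estimates for that probability. Theorems~\ref{thm1} and~\ref{thm2} are proved in Section~\ref{sec5}, Theorem~\ref{thm3} in Section~\ref{sec6}, and Theorem~\ref{thm4} in Section~\ref{sec7}. Section~\ref{sec8} treats generic sets of three or more lengths, and Section~\ref{sec9} concludes. Two technical lemmas are proved in the appendices.

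\section{Escape times from a single component}
\label{sec4}
Consider an isolated component with $L\geq2$ users and a large activation rate $\nu$. The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $L$, $b$ and $q$, unless a subscript indicates otherwise. We write $\mu$ for $\mu(\nu)$.

\subsection{A transform identity}
In isolation the users are independent alternating renewal processes. Let $p(t)$ be the probability that a user who is idle at time $0$ is idle at time $t$, and put
\[
u(t):=(1+\nu)p(t),\qquad w(t):=u(t)-1.
\]
Conditioning on the first back-off and transmission gives, for $\mathrm{Re}\,z>0$,
\[
\hat w(z):=\int_0^\infty e^{-zt}w(t)\,dt=\frac1{\kappa(z)}-\frac1z,\qquad
\kappa(z):=\frac{z+\nu(1-\E e^{-zB})}{1+\nu}.
\]
We have $\kappa(0)=0$ and $\kappa'(0)=1$, while $|\kappa'|\leq1$ and $|\kappa''|\leq C$ on the closed right half-plane. Moreover $\kappa(s)\geq cs$ for $0\leq s\leq1$. Therefore
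\begin{equation}\label{eq:basic}
\hat w(s)=O(1)\quad(0<s\leq1),\qquad \int_0^tu\leq\frac{e}{\kappa(1/t)}\leq Ct\quad(t\geq1).
\end{equation}

It is convenient to start the $L$ users in stationarity. Let $\tau^*$ be the first time at which they are then all idle, and let $m:=\E\tau^*$. We return to $\tau_L$ in Subsection~\ref{sec53}. Since back-off times are memoryless, the component starts afresh at $\tau^*$. Computing the probability that all users are idle at time $t$ thus gives $(1+\nu)^{-L}=\E[p(t-\tau^*)^L;\tau^*\leq t]$. Taking Laplace transforms, we get
\begin{equation}\label{eq:LT}
\E e^{-s\tau^*}=\frac{1}{s\int_0^\infty e^{-st}u(t)^L\,dt}=\frac1{1+sH(s)},\qquad
H(s):=L\hat w(s)+\int_0^\infty e^{-st}R(t)\,dt,
\end{equation}
where $R:=u^L-1-Lw$. By Taylor's formula,
\begin{equation}\label{eq:R}
0\leq R\leq C(1+u)^{L-2}w^2.
\end{equation}
Lemma~\ref{lem:spec} below shows that $w^2$ is integrable, and $u\leq1+\nu$. Letting $s\downarrow0$ in~\eqref{eq:LT} therefore yields
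\begin{equation}\label{eq:m}
m=\int_0^\infty R(t)\,dt+O(1).
\end{equation}

\subsection{Bounded time intervals}
Give a user a clock that runs at speed $\nu$ while the user is idle and stops otherwise. On this clock, transmissions of length $b_j$ begin according to the Poisson process $N_j$. Splitting according to the numbers $x_j$ of completed transmissions of each length gives
\begin{equation}\label{eq:p}
p(t)=\sum_{x\in\Z^r}P_x\big(\nu(t-b\cdot x)\big),
\end{equation}
where $P_x(y):=\PP(N(y)=x)$ for $y\geq0$ and $P_x(y):=0$ for $y<0$.

Fix $t_0\geq1$. Only finitely many $x$ contribute for $t<t_0$, and each term decays exponentially in $\nu(t-b\cdot x)$. When $p^L$ is expanded, a product of terms with different values of $b\cdot x$ therefore has integral $o(1/\nu)$. Together with~\eqref{eq:basic}, this gives
\begin{equation}\label{eq:short}
\nu^{1-L}\int_0^{t_0}R\ \longrightarrow\ G_L(t_0):=\int_0^\infty\sum_{a<t_0}\PP(b\cdot N(y)=a)^L\,dy.
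\end{equation}
Here $1/L\leq G_L(t_0)<\infty$, and $G_L(t_0)\uparrow G_L$ as $t_0\to\infty$. We record two consequences. First,
\begin{equation}\label{eq:lower}
m\geq c\,\nu^{L-1}.
\end{equation}
Second,
\begin{equation}\label{eq:crit}
\lim_{t_0\to\infty}\limsup_{\ninf}\,\nu^{1-L}\int_{t_0}^\infty R=0
\quad\Longrightarrow\quad G_L<\infty\ \text{ and }\ m\sim G_L\nu^{L-1}.
\end{equation}

\subsection{Resonant frequencies}
To $n\in\Z^r$ we attach the frequency $\omega(n):=2\pi\frac{\nu}{1+\nu}\,q\cdot n$. From~\eqref{eq:Q}, $q\cdot b=1$ and Jensen's inequality,
\begin{equation}\label{eq:id}
n=v(n)+\frac{\omega(n)}{2\pi}\,b,\qquad \omega(n)=2\pi\nu\,q\cdot v(n),\qquad |\omega(n)|\leq2\pi\nu\sqrt{Q(n)}.
\end{equation}
Let $\NN(\delta)$ be the number of $n\neq0$ with $Q(n)\leq\delta$.

\begin{lem}\label{lem:geo}
There is an $\eta_0\in(0,1)$, independent of $\nu$, such that the frequencies of distinct points with $Q\leq\eta_0$ are more than $2\eta_0$ apart. Moreover $\NN(\delta)\leq C\nu\sqrt\delta$ for $\delta\leq\eta_0$, and we have $\mu\to0$ and $\nu^2\mu\to\infty$.
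\end{lem}
\begin{proof}
If $Q(n),Q(n')\leq\eta_0$ and $|\omega(n)-\omega(n')|\leq2\eta_0$, then $n-n'=O(\sqrt{\eta_0})$ by~\eqref{eq:id}. For small $\eta_0$ this forces $n=n'$. The bound on $\NN$ follows from this separation and the inequality in~\eqref{eq:id}.

The linear map $v$ has determinant $1/(1+\nu)$, so $\mu\to0$ by Minkowski's theorem. Suppose that $\nu^2\mu$ stays bounded along a sequence. Then the minimizers $n$ have $v(n)\to0$ and bounded $\omega(n)$. By~\eqref{eq:id}, a subsequence of them converges to a non-zero integer vector proportional to $b$. This is impossible, since some ratio $b_j/b_1$ is irrational.
\end{proof}

The next two lemmas say that $u(t)$ behaves like a sum of oscillations with frequencies $\omega(n)$ and damping rates $2\pi^2Q(n)$. The first is a mean-square statement, proved in Appendix~\ref{apA}. Put
\[
J(s):=\int_0^\infty e^{-st}w(t)^2\,dt,\qquad \Sigma_\eta(s):=\sum_{n:\,0<Q(n)\leq\eta}\frac1{s+4\pi^2Q(n)}.
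\]

\begin{lem}\label{lem:spec}
There are $\eta_1\in(0,\eta_0]$ and $c_0>0$ such that for $0<\eta\leq\eta_1$, $\nu\geq1/\eta$ and $0\leq s\leq c_0\eta$,
\[
J(s)=E_\eta+\big(1+O(\sqrt\eta)\big)\Sigma_\eta(s)+O_\eta(\sqrt\nu+s\nu),
\]
where $E_\eta=O_\eta(\nu)$ does not depend on $s$.
\end{lem}

We take $\eta_1$ so small that the factor $1+O(\sqrt\eta)$ is at least $1/2$. By Lemma~\ref{lem:geo}, the $j$-th smallest value of $Q$ occurring in $\Sigma_{\eta_1}$ is at least $c(\mu+j^2/\nu^2)$. Summing over $j$, we obtain
\begin{equation}\label{eq:J0}
J(0)\leq C\nu/\sqrt\mu=o(\nu^2).
\end{equation}
The second lemma is a pointwise statement, proved in Appendix~\ref{apB}.

\begin{lem}\label{lem:local}
For $t\geq1$ we have $u(t)\leq C(1+\NN(\eta_0/t))\leq C'(1+\nu/\sqrt t)$. For every $\e>0$ there is a $t_\e$ such that for $t,\nu\geq t_\e$,
\[
\Big|u(t)-\sum_{n\in\Z^r}e^{-2\pi^2Q(n)t}\,e^{i\omega(n)t}\Big|\leq\e\big(1+\NN(\eta_0/t)\big).
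\]
\end{lem}

\section{Proofs of Theorems~\ref{thm1} and~\ref{thm2}}
\label{sec5}
We first prove both theorems with $\tau^*$ and $m$ in place of $\tau_L$ and $M_L$. Fix a point $n_*$ with $Q(n_*)=\mu$. We call $\Z n_*$ the \textit{axis}. By minimality, it contains all integer points of the line $\R n_*$.

\subsection{Asymptotic mean escape time}
Let $r=2$, and give the plane the Euclidean norm $(q_1v_1^2+q_2v_2^2)^{1/2}$. The points $v(n)$ form a lattice with covolume $D:=\sqrt{q_1q_2}/(1+\nu)$. They lie on lines parallel to $v(n_*)$, with spacing $\sqrt\mu$ on each line and distance $g:=D/\sqrt\mu$ between the lines. Minimality gives $g^2+\mu/4\geq\mu$, so $\sqrt\mu\leq Cg$ and $\mu\leq C/\nu$. Also $g\to0$ by Lemma~\ref{lem:geo}.

Let $\NN'(\delta)$ count the points off the axis with $Q\leq\delta$. The $\sqrt\mu\times g$ rectangles centered at the lattice points tile the plane and have diameter $O(g)$. Comparing areas, and removing the $O(\sqrt{\delta/\mu})$ points of the axis, we find
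\begin{equation}\label{eq:count}
\NN'(\delta)=0\quad(\delta<g^2),\qquad \NN'(\delta)=\frac{\pi\delta+O(g\sqrt\delta)}{D}\quad(\delta\geq g^2).
\end{equation}
In particular $\NN'(\delta)\leq C\nu\delta$ and $\NN(\delta)\leq2\sqrt{\delta/\mu}+C\nu\delta$ for all $\delta>0$.

\medskip\noindent\textit{The case $L=2$.} Here $R=w^2$, so~\eqref{eq:m} and Lemma~\ref{lem:spec} give $m=(1+O(\sqrt\eta))\Sigma_\eta(0)+O_\eta(\nu)$. The axis contributes
\[
\sum_{k\in\Z:\,0<k^2\mu\leq\eta}\frac1{4\pi^2k^2\mu}=\frac1{12\mu}+O_\eta(\mu^{-1/2})=\frac1{12\mu}+O_\eta(\nu)
\]
to $\Sigma_\eta(0)$. By~\eqref{eq:count} and partial summation, the other points contribute
\[
\frac1{4\pi^2}\Big(\frac{\NN'(\eta)}{\eta}+\int_{g^2}^\eta\frac{\NN'(\delta)}{\delta^2}\,d\delta\Big)
=\frac{\log(1/g^2)}{4\pi D}+O_\eta(\nu)
=\frac{\nu(\log\nu-\log a)}{4\pi\sqrt{q_1q_2}}+O_\eta(\nu),
\]
where $a:=1/(\mu\nu)\geq c$. Since $|\log a|\leq C\sqrt a\leq C(\log\nu+a)/\sqrt{\log\nu}$, we have $\nu\log a=o(\nu\log\nu+1/\mu)$. The claim follows by letting $\ninf$ and then $\eta\downarrow0$.

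\medskip\noindent\textit{The case $L=3$.} We have $\sum_xP_x(y)^3\leq\max_xP_x(y)^2\leq C(1+y)^{-2}$, and $x\mapsto b\cdot x$ is injective. Hence $G_3<\infty$.

By Poisson summation, the part of the sum in Lemma~\ref{lem:local} that comes from the axis is
\[
\Theta(t):=\Gamma_{\mu t}\Big(\frac{\omega(n_*)t}{2\pi}\Big),\qquad
\Gamma_\sigma(x):=\frac1{\sqrt{2\pi\sigma}}\sum_{l\in\Z}e^{-(x-l)^2/(2\sigma)}.
\]
The periodic heat kernel $\Gamma_\sigma$ satisfies $\int_0^1\Gamma_\sigma=1$ and $\int_0^1\Gamma_\sigma^3=1/(2\sqrt3\pi\sigma)+O(1)$, and $\sqrt\sigma\,\Gamma_\sigma(x)$ increases in $\sigma$. The period $P:=2\pi/|\omega(n_*)|$ is bounded by Lemma~\ref{lem:geo}. For $t\geq1$ and $t'\in[t,t+P]$ we thus have
\[
(1+P/t)^{-1/2}\,\Gamma_{\mu t}\leq\Gamma_{\mu t'}\leq(1+P/t)^{1/2}\,\Gamma_{\mu(t+P)}.
\]
So the average of $\Theta$ over $[t,t+P]$ is $O(1)$, and that of $\Theta^3$ is $(1+O(1/t))/(2\sqrt3\pi\mu t)+O(1)$. For fixed $t_0\geq1$, summing over periods gives
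\begin{equation}\label{eq:theta3}
\int_{t_0}^{1/\mu}\Theta^3=\frac{\log(1/\mu)}{2\sqrt3\,\pi\mu}+O_{t_0}(1/\mu)=\frac{\log\nu}{\sqrt3\,\pi\mu}+o(\nu^2).
\end{equation}
The last step uses $\nu^2\mu\to\infty$, which makes both $1/\mu$ and $\log(\nu^2\mu)/\mu$ of order $o(\nu^2)$.

Now fix $\e\in(0,1)$ and $t_0\geq\max(1,t_\e)$. For $t_0\leq t\leq1/\mu$ put $X:=(\mu t)^{-1/2}\geq1$ and $Y:=\nu/t$. Since $\NN'(\delta)\leq C\nu\delta$, the terms off the axis in Lemma~\ref{lem:local} have total modulus $O(Y)$. That lemma therefore gives $|u-\Theta|\leq C(\e X+Y)$ and $u+\Theta\leq C(X+Y)$. Hence
\[
|u^3-\Theta^3|\leq|u-\Theta|(u+\Theta)^2\leq C\big(\e X^2+Y^2/\e\big)(u+\Theta).
\]
We have $\int_t^{2t}(u+\Theta)\leq Ct$, so summing over dyadic intervals yields
\begin{equation}\label{eq:diff3}
\int_{t_0}^{1/\mu}|u^3-\Theta^3|\leq C\Big(\frac{\e\log\nu}{\mu}+\frac{\nu^2}{\e t_0}\Big).
\end{equation}
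By~\eqref{eq:basic}, $\int_{t_0}^{1/\mu}|R-u^3|=O(1/\mu)=o(\nu^2)$. For $t\geq1/\mu$ we have $\NN(\eta_0/t)=0$ and thus $u(t)\leq C$, so $\int_{1/\mu}^\infty R\leq CJ(0)=o(\nu^2)$. Combining these bounds with~\eqref{eq:m}, \eqref{eq:short}, \eqref{eq:theta3} and~\eqref{eq:diff3}, we get
\[
m=G_3(t_0)\,\nu^2+\frac{\log\nu}{\sqrt3\,\pi\mu}+O\Big(\frac{\e\log\nu}{\mu}+\frac{\nu^2}{\e t_0}\Big)+o(\nu^2).
\]
It remains to let $\ninf$, then $t_0\to\infty$, and then $\e\downarrow0$.

\medskip\noindent\textit{The case $L\geq4$.} On $[t_0,\nu^2]$ we use $R\leq u^L+L$, $u\leq C\nu/\sqrt t$ and~\eqref{eq:basic}. Summing over dyadic intervals gives $\int_{t_0}^{\nu^2}R\leq C\nu^{L-1}t_0^{(3-L)/2}+C\nu^2$. Beyond $\nu^2$ the function $u$ is bounded, so $\int_{\nu^2}^\infty R\leq CJ(0)=o(\nu^2)$. Now apply~\eqref{eq:crit}.

\subsection{Asymptotic distribution of the escape time}
Let $r\geq2$ be arbitrary. Fix $\sigma>0$ and put $s:=\sigma/m$. In this subsection the constants may also depend on $\sigma$.

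\medskip\noindent\textit{The case $L\geq3$.} Fix $\e>0$. By~\eqref{eq:lower} we have $m\geq c\nu^2$, so Lemma~\ref{lem:local} gives $u(t)=O_\e(1)$ for $t\geq\e m$. By~\eqref{eq:R} and~\eqref{eq:J0}, $\int_{\e m}^\infty R=O_\e(J(0))=o(m)$. On $[0,\e m]$ we have $e^{-st}=1+O(\e)$. Thus $H(s)=(1+O(\e)+o(1))m$. As $\e$ is arbitrary, \eqref{eq:LT} tends to $1/(1+\sigma)$.

\medskip\noindent\textit{The case $L=2$.} By~\eqref{eq:m}, \eqref{eq:lower} and Lemma~\ref{lem:spec},
\begin{equation}\label{eq:Sm}
\Sigma_{\eta_1}(0)\leq Cm,\qquad\text{and in particular}\qquad 1/\mu\leq Cm.
\end{equation}
We apply Lemma~\ref{lem:spec} at $0$ and at $s$ and subtract. The term $E_\eta$ cancels and $s\nu=O(1)$, so
\begin{equation}\label{eq:Hdiff}
m-H(s)=\sum_{0<Q(n)\leq\eta}\frac{s}{4\pi^2Q(n)\,(s+4\pi^2Q(n))}+O(\sqrt\eta\,m)+O_\eta(\sqrt\nu).
\end{equation}

We claim that only the axis matters in this sum. Let $n'$ minimize $Q$ off the axis, and put $\mu':=Q(n')\geq\mu$. The points off the axis contribute at most $(s/\mu')\Sigma_{\eta_1}(0)=O(1/\mu')$. For each $l\geq1$, the $4l$ points $jn_*+kn'$ with $|j|+|k|=l$ have $Q\leq l^2\mu'$. Hence~\eqref{eq:Sm} implies
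\[
\frac1{\mu'}\sum_{1\leq l\leq\sqrt{\eta_1/\mu'}}\frac1l\leq Cm.
\]
Since $m\to\infty$ and the harmonic series diverges, this forces $1/\mu'=o(m)$, which proves the claim.

Adding the points of the axis with $Q>\eta$ changes the sum in~\eqref{eq:Hdiff} by $O(s/(\eta\mu))=O_\eta(1)$. As $\eta$ is arbitrary, we conclude that
\[
H(s)=m-\frac1{12\mu}+\sum_{k\neq0}\frac1{s+4\pi^2k^2\mu}+o(m).
\]
Put $\lambda^*:=1/(12\mu m)$, which is bounded by~\eqref{eq:Sm}. Using $x\coth x=\sum_{k\in\Z}x^2/(x^2+\pi^2k^2)$, we obtain
\[
\frac1{\E e^{-\sigma\tau^*/m}}=1+sH(s)=(1-\lambda^*)\sigma+\sqrt{3\lambda^*\sigma}\,\coth\sqrt{3\lambda^*\sigma}+o(1).
\]
A limit point of $\lambda^*$ larger than $1$ would make the right-hand side negative for large $\sigma$, so all limit points lie in $[0,1]$. Along a sequence with $\lambda^*\to\lambda$ the transforms converge to $\LT_\lambda$, which is continuous at $0$. By the continuity theorem, $\LT_\lambda$ is the transform of a random variable $Z_\lambda$, and $\tau^*/m\cd Z_\lambda$.

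\subsection{Starting from the fully active state}
\label{sec53}
Let $F$ be the event that all users of the stationary component are active at time $0$. Then $\PP(F)=(\nu/(1+\nu))^L\to1$, and $\tau_L$ has the law of $\tau^*$ given $F$. We have shown that every sequence $\ninf$ has a subsequence along which $\tau^*/m$ converges in distribution to a variable of mean one. The variables $\tau^*/m$ are non-negative and have mean one themselves, so they are uniformly integrable along that subsequence. Therefore $\E[\tau^*;F^c]=o(m)$, and $M_L\sim m$. It follows that $\tau_L/M_L$ and $\tau^*/m$ have the same limits, and that $\lambda(\nu)-\lambda^*\to0$ when $L=2$. This completes the proofs of Theorems~\ref{thm1} and~\ref{thm2}.\qed

\section{Proof of Theorem~\ref{thm3}}
\label{sec6}
We first verify~\eqref{eq:mudio}. Put $\Delta:=n_1\vt-n_2$. The linear forms $\vt v_1-v_2$ and $q\cdot v$ are independent. At $v(n)$ they take the values $\Delta$ and $(n_1/b_1-q_2\Delta)/(1+\nu)$. Hence $Q(n)\asymp\Delta^2+n_1^2/\nu^2$, uniformly in $n$ and $\nu\geq1$. Non-zero points with $n_1=0$ have $|\Delta|\geq1$, so they do not affect the order of the minimum, and~\eqref{eq:mudio} follows.

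\medskip\noindent(a) By Theorem~\ref{thm1},
\begin{equation}\label{eq:lam}
\lambda(\nu)=\Big(1+\frac{3\,\mu(\nu)\,\nu\log\nu}{\pi\sqrt{q_1q_2}}\Big)^{-1}+o(1).
\end{equation}
The function $\mu$ is continuous, so the limit points of $\lambda(\nu)$ form a closed interval. In view of Theorem~\ref{thm2}, it suffices to show that this interval contains $0$.

By Dirichlet's theorem there are infinitely many reduced fractions $d'/d$ with $|\vt-d'/d|<1/d^2$. Take $\nu=d^2$. If $1\leq h\leq d/2$, then $\|h\vt\|\geq1/d-h/d^2\geq1/(2d)$. If $h>d/2$, then $h/\nu>1/(2d)$. So $\mu\geq c/\nu$ along this sequence, and $\lambda(\nu)\to0$ along it.

\medskip\noindent(b) and (c) By~\eqref{eq:lam}, both equivalences follow from
\begin{equation}\label{eq:chi}
c\,\chi(\vt)\leq\liminf_{\ninf}\mu(\nu)\,\nu\log\nu\leq C\,\chi(\vt).
\end{equation}
For the upper bound, let $a>\chi(\vt)$ and take $h\to\infty$ with $h\log h\,\|h\vt\|\leq a$. For $\nu=h^2(\log h)/a$, \eqref{eq:mudio} gives $\mu\leq Ca^2/(h\log h)^2$. Hence $\mu\nu\log\nu\leq Ca\log\nu/\log h$, which tends to $2Ca$.

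For the lower bound, let $h=h(\nu)$ attain the minimum in~\eqref{eq:mudio}. Then $\|h\vt\|\leq C\sqrt\mu$ and $h\leq C\nu\sqrt\mu$. Since $\mu\to0$ and $\vt$ is irrational, we have $h\to\infty$, and $h\leq\nu$ for large $\nu$. Thus $h\log h\,\|h\vt\|\leq C\mu\nu\log\nu$, which proves~\eqref{eq:chi}.

If $\vt$ is badly approximable, then $\inf_h h\|h\vt\|>0$ by definition, so $\chi(\vt)=\infty$. For the last claim we use Khinchin's theorem~\cite{Kh}. It states that if $\psi$ is positive and continuous, $x\psi(x)$ is non-increasing and $\int^\infty\psi=\infty$, then for almost every $\vt$ the inequality $\|h\vt\|<\psi(h)$ has infinitely many solutions. Taking $\psi(x)=1/(x\log x\log\log x)$ for large $x$ gives $\chi(\vt)=0$ almost everywhere.

\medskip\noindent(d) We always have $M_2(\nu)\geq c\nu\log\nu$, and $M_2(\nu)=O(\nu\log\nu)$ along the sequence in (a). This gives the lower limit. If $x>\iota(\vt)$, then $\|h\vt\|\geq c_xh^{1-x}$ for all $h$. Distinguishing $h\leq\nu^{1/x}$ from $h>\nu^{1/x}$ in~\eqref{eq:mudio} gives $1/\mu=O_x(\nu^{2-2/x})$. If $1<x<\iota(\vt)$, then $\|h\vt\|\leq h^{1-x}$ for infinitely many $h$, and $\nu=h^x$ gives $1/\mu\geq c\nu^{2-2/x}$. Since $\iota(\vt)\geq2$, the upper limit follows from Theorem~\ref{thm1}.\qed

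\begin{rem}
At any single large rate, few ratios are far from the exponential regime. By~\eqref{eq:mudio}, $\mu\leq\delta$ requires $\|h\vt\|\leq C\sqrt\delta$ for some $h\leq C\nu\sqrt\delta$. Within a compact subinterval of $(0,\infty)$, such $\vt$ have measure $O(\nu\delta)$. The ratios with $\mu\nu\log\nu\leq a$ thus have measure $O(a/\log\nu)$. Part (c) says that almost every ratio nevertheless belongs to this small set for arbitrarily large $\nu$.
\end{rem}

\section{Transitions between components}
\label{sec7}
In this section we prove Theorem~\ref{thm4}. We use the regenerative decomposition of~\cite{ZBL14}, which remains valid because back-off times are exponential. Write $T=\tau+U+V$. Here $\tau$ is the escape time from $C_{k_1}$, $U$ is the subsequent time until the first activation in $C_{k_2}$, and $V$ is the remainder. These three variables are independent. Put $f_k:=f_k(\nu)$ and $a:=L_{k_2}f_{k_2}$.

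Let $\beta_k$ be the time from an activation in $C_k$ out of state $0$ until the next return to $0$, and let $\Psi_k(s):=L_kf_k(1-\E e^{-s\beta_k})$. For $C_k$ in isolation, conditioning on the first such excursion gives $\int_0^\infty e^{-st}p(t)^{L_k}\,dt=1/(s+\Psi_k(s))$. Comparing with~\eqref{eq:LT}, we find
\[
s+\Psi_k(s)=s(1+f_k)^{L_k}\,\E e^{-s\tau_k^*},\qquad k\neq k_2,
\]
where $\tau_k^*$ is the stationary escape time of $C_k$. The same conditioning in the whole network gives $\E e^{-sU}=a/(a+s+\sum_{k\neq k_2}\Psi_k(s))$. Therefore
\begin{equation}\label{eq:U}
\frac1{\E e^{-sU}}=1+\frac sa\Big(2-K+\sum_{k\neq k_2}(1+f_k)^{L_k}\,\E e^{-s\tau_k^*}\Big),
\qquad \E U\sim\frac1a\sum_{k\neq k_2}f_k^{L_k}.
\end{equation}

Next we show that $V$ is negligible. Let $b_-:=\min_jb_j$. Call an excursion from $0$ into $C_{k_2}$ successful if it reaches $(k_2,L_{k_2})$, in which case it also visits $(k_2,l_2)$. It fails with probability at most $L_{k_2}e^{-f_{k_2}b_-}=o(1)$.

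In the isolated component, whatever its initial state, at most $2+1/b_-$ idle periods of each user meet a given unit interval. The total idle time of all users in that interval thus has mean $O(1/f_{k_2})$. For large $\nu$, all users are therefore active together at some moment of the interval with probability at least $1/2$. So the mean time until an excursion succeeds or ends is at most $2$. Summing over the geometric number of attempts gives $\E V=O(1)+o(\E U)$. As $\E\tau\to\infty$, we get $\E V=o(\E T)$, and the formula for $\E T$ follows from~\eqref{eq:U}.

Finally, replace $s$ by $s/\E T$ in~\eqref{eq:U}, and pass to the limit along the given sequence. We have $a\,\E T\to\infty$ and $(1+f_k)^{L_k}/(a\,\E T)\to(1-\alpha_{k_1})\gamma_k$. By Section~\ref{sec5}, $\E e^{-s\tau_k^*/\E T}\to\LT_{\lambda_k}(\alpha_ks)$. This also holds for $\alpha_k=\infty$, because $Z_{\lambda_k}$ has no atom at $0$. Likewise $\E e^{-s\tau/\E T}\to\LT_{\lambda_{k_1}}(\alpha_{k_1}s)$. The transform of $T/\E T$ thus converges to the stated function. That function tends to $1$ as $s\downarrow0$, so the continuity theorem applies.\qed

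\section{Three or more packet lengths}
\label{sec8}
By Theorem~\ref{thm2}, additional lengths produce no new limit laws. We now show that for typical lengths they also remove the oscillations.

\begin{prop}\label{prop:three}
Let $r\geq3$ and $\vt_j:=b_j/b_1$. Suppose that there are $\rho\in(0,1)$ and $c>0$ such that
\begin{equation}\label{eq:dio}
\max_j\|h\vt_j\|\geq c\,h^{-\rho}\quad\text{for all integers }h\geq1.
\end{equation}
Then for every $L\geq2$ we have $G_L<\infty$, $M_L(\nu)\sim G_L\nu^{L-1}$ and $\tau_L(\nu)/M_L(\nu)\cd\mathrm{Exp}(1)$. Condition~\eqref{eq:dio} holds for almost every $(\vt_2,\dots,\vt_r)$.
\end{prop}
\begin{proof}
The last claim follows from the Borel--Cantelli lemma with $\rho=2/3$, since $\sum_hh^{-2(r-1)/3}<\infty$.

Let $\delta$ be small. If $n\neq0$ and $Q(n)\leq4\delta$, then $|n_j-n_1\vt_j|=|v_j(n)-v_1(n)\vt_j|\leq C\sqrt\delta$ for all $j$. Hence $n_1\neq0$, and~\eqref{eq:dio} gives $|n_1|\geq c\delta^{-1/(2\rho)}$. Applied to differences, this shows that the first coordinates of the points with $Q\leq\delta$ are at least $c\delta^{-1/(2\rho)}$ apart. By~\eqref{eq:id} these coordinates are $O(\nu\sqrt\delta)$. Thus
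\[
\NN(\delta)\leq C\nu\delta^{\rho'},\qquad \rho':=\tfrac12+\tfrac1{2\rho}>1.
\]
It follows that $\Sigma_\eta(0)\leq C\nu\eta^{\rho'-1}$ for small $\eta$. For $t_0\geq1/(c_0\eta)$, Lemma~\ref{lem:spec} then gives
\[
\int_{t_0}^\infty w^2\leq2\big(J(0)-J(1/t_0)\big)\leq C\nu\eta^{\rho'-1}+O_\eta(\sqrt\nu+\nu/t_0).
\]
Since $R\leq C\nu^{L-2}w^2$ and $\eta$ is arbitrary, \eqref{eq:crit} applies, and $M_L\sim m\sim G_L\nu^{L-1}$. Finally, $\NN(\mu)\geq2$ gives $1/\mu\leq C\nu^{1/\rho'}=o(\nu)$. So $\lambda(\nu)\to0$, and Theorem~\ref{thm2} yields the exponential limit.
\end{proof}

\section{Conclusions}
\label{sec9}
The stationary throughputs of a random-access network depend on the transmission times only through their mean. We have shown that its transition times can depend on how well the ratio of two packet lengths is approximated by fractions. For a component of two users this ratio decides both the order of the mean escape time and the existence of a limit law. The dependence weakens as the component grows. It also disappears for almost every choice of three or more lengths, where the order $\nu^{L-1}$ and the exponential law of~\cite{ZBL14} return.

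Our proofs use two features of the model: the users of a component evolve independently, and the empty state is a regeneration point. The first is lost when there is interference inside a component, and the second when back-off times are not exponential. It would be interesting to know which other conflict graphs have bottlenecks that are sensitive to the arithmetic of the packet lengths.

\begin{thebibliography}{99}
\bibitem{AB} K.S.~Alexander and Q.~Berger. Local asymptotics for the first intersection of two independent renewals. arXiv:1603.05531, 2016.
\bibitem{BHNS} S.C.~Borst, F.~den Hollander, F.R.~Nardi and M.~Sfragara. Transition time asymptotics of queue-based activation protocols in random-access networks. arXiv:1807.05851, 2018.
\bibitem{B15} J.-B.~Boyer. The speed of convergence in the renewal theorem. arXiv:1506.07625, 2015.
\bibitem{C83} H.~Carlsson. Remainder term estimates of the renewal function. \textit{Ann. Probab.} 11, 1983.
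\bibitem{DF} D.~Dolgopyat and K.~Fernando. An error term in the central limit theorem for sums of discrete random variables. \textit{Int. Math. Res. Not.}, 2023.
\bibitem{G84} I.B.~Gertsbakh. Asymptotic methods in reliability theory: a review. \textit{Adv. Appl. Probab.} 16, 1984.
\bibitem{HNT} F.~den Hollander, F.R.~Nardi and S.~Taati. Metastability of hard-core dynamics on bipartite graphs. arXiv:1710.10232, 2017.
\bibitem{Kh} A.Ya.~Khinchin. \textit{Continued Fractions}. University of Chicago Press, 1964.
\bibitem{K72} J.F.C.~Kingman. \textit{Regenerative Phenomena}. Wiley, 1972.
\bibitem{K96} I.N.~Kovalenko. A non-regenerative model of a redundant repairable system: bounds for the unavailability and asymptotical insensitivity to the lifetime distribution. \textit{J. Appl. Math. Stochastic Anal.} 9, 1996.
\bibitem{LKLW} S.C.~Liew, C.~Kai, J.~Leung and B.~Wong. Back-of-the-envelope computation of throughput distributions in CSMA wireless networks. arXiv:0712.1854, 2007.
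\bibitem{M69} E.W.~Montroll. Random walks on lattices III. \textit{J. Math. Phys.} 10, 1969.
\bibitem{NZB} F.R.~Nardi, A.~Zocca and S.C.~Borst. Hitting times asymptotics for hard-core interactions on grids. arXiv:1503.06757, 2015.
\bibitem{VBLP} P.M.~van de Ven, S.C.~Borst, J.S.H.~van Leeuwaarden and A.~Prouti\`ere. Insensitivity and stability of random-access networks. \textit{Performance Evaluation} 67, 2010.
\bibitem{Z18} A.~Zocca. Temporal starvation in multi-channel CSMA networks: an analytical framework. arXiv:1808.03602, 2018.
\bibitem{ZBL12} A.~Zocca, S.C.~Borst and J.S.H.~van Leeuwaarden. Mixing properties of CSMA networks on partite graphs. arXiv:1209.2859, 2012.
\bibitem{ZBL14} A.~Zocca, S.C.~Borst and J.S.H.~van Leeuwaarden. Slow transitions, slow mixing and starvation in dense random-access networks. arXiv:1403.3325, 2014.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:spec}}
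\label{apA}
It suffices to treat $s>0$, since the case $s=0$ then follows by monotone convergence. By Plancherel's theorem,
\[
J(s)=\frac1{2\pi}\int_\R|\hat w(s/2+i\xi)|^2\,d\xi.
\]
For $Q(n)\leq\eta$ let $I_n:=[\omega(n)-\eta,\omega(n)+\eta]$. By Lemma~\ref{lem:geo} these windows are disjoint, and there are $O(\nu)$ of them. Let $O$ be the complement of their union. We first estimate
\[
\tilde J(s):=\frac1{2\pi}\int_{\R\setminus I_0}|\kappa(s/2+i\xi)|^{-2}\,d\xi.
\]

\medskip\noindent\textit{Inside the windows.} Write $v=v(n)$ and $Q=Q(n)\leq\eta$. Let $\mathrm{Re}\,\zeta\geq0$ and $|\zeta|\leq2\eta$. By~\eqref{eq:id} and Taylor's formula,
\begin{align*}
\kappa(i\omega(n)+\zeta)&=\frac1{1+\nu}\Big(\zeta+\nu\sum_jq_j\big(2\pi iv_j+1-e^{2\pi iv_j-\zeta b_j}\big)\Big)\\
&=\zeta+\frac{\nu}{1+\nu}\,2\pi^2Q+O\big(Q^{3/2}+\sqrt Q\,|\zeta|+|\zeta|^2\big)
=(\zeta+2\pi^2Q)\big(1+O(\sqrt\eta)\big).
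\end{align*}
The last step uses $|\zeta+2\pi^2Q|\geq\max(|\zeta|,2\pi^2Q)$ and $\nu\geq1/\eta$. For $n\neq0$, the contribution of $I_n$ to $\tilde J(s)$ is therefore $1+O(\sqrt\eta)$ times
\[
\frac1{2\pi}\int_{-\eta}^\eta\frac{dx}{x^2+(s/2+2\pi^2Q)^2}=\frac1{s+4\pi^2Q}-e_n(s),\qquad
e_n(s):=\frac1\pi\int_\eta^\infty\frac{dx}{x^2+(s/2+2\pi^2Q)^2}.
\]
Here $0\leq e_n(s)\leq1/\eta$ and $e_n(s)=e_n(0)+O_\eta(s)$. Together, the windows with $n\neq 0$ contribute
\[
\big(1+O(\sqrt\eta)\big)\Sigma_\eta(s)-\sum_{0<Q(n)\leq\eta}e_n(0)+O_\eta(s\nu).
\]

\medskip\noindent\textit{Outside the windows.} Suppose that $|\kappa(i\xi)|\leq\e\leq1$. Choose $n\in\Z^r$ with $\phi_j:=\xi b_j-2\pi n_j\in[-\pi,\pi]$ for all $j$. The real part of $\kappa(i\xi)$ is $\frac\nu{1+\nu}\sum_jq_j(1-\cos\phi_j)$, so $\phi_j=O(\sqrt\e)$. The imaginary part is
\[
\frac{\xi+\nu\sum_jq_j\sin\phi_j}{1+\nu}=\xi-\omega(n)+O(\e^{3/2}),
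\]
so $\xi-\omega(n)=O(\e)$. Then $2\pi v_j(n)=(\xi-\omega(n))b_j-\phi_j=O(\sqrt\e)$, that is, $Q(n)=O(\e)$. If $\e$ is a small enough multiple of $\eta$, then $\xi$ lies in a window. Hence there is a $c_0\in(0,1)$ such that $|\kappa(i\xi)|\geq c_0\eta$ on $O$.

We also have $|\kappa(i\xi)|\geq|\xi|/(1+\nu)-1$. These two bounds give $\int_O|\kappa(i\xi)|^{-2}\,d\xi=O_\eta(\nu)$. As $|\kappa'|\leq1$ and $s\leq c_0\eta$, replacing $i\xi$ by $s/2+i\xi$ multiplies the integrand by $1+O_\eta(s)$. Therefore
\[
\tilde J(s)=E_\eta+\big(1+O(\sqrt\eta)\big)\Sigma_\eta(s)+O_\eta(s\nu),\qquad
E_\eta:=\frac1{2\pi}\int_O\frac{d\xi}{|\kappa(i\xi)|^2}-\sum_{0<Q(n)\leq\eta}e_n(0)=O_\eta(\nu).
\]

\medskip\noindent\textit{From $\tilde J$ to $J$.} Put $z=s/2+i\xi$. On $I_0$ we have $\kappa(z)=z+O(|z|^2)$, so $\hat w(z)=O(1)$. Off $I_0$, the function $1/z$ has $L^2$ norm $O_\eta(1)$. By the triangle inequality in $L^2$,
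\[
J(s)-\tilde J(s)=O_\eta\big(1+\tilde J(s)^{1/2}\big)=O_\eta\big(\sqrt\nu+\Sigma_\eta(s)^{1/2}\big).
\]
A term $O_\eta(\Sigma_\eta(s)^{1/2})$ is at most $\sqrt\eta\,\Sigma_\eta(s)+O_\eta(1)$ in absolute value, and the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:local}}
\label{apB}
Let $t\geq1$. To the term $x\in\Z^r$ of~\eqref{eq:p} we attach
\[
y:=\nu(t-b\cdot x),\qquad z:=x-yq=Ax-\nu tq,\qquad\text{where } A:=I+\nu qb^{\mathsf T}.
\]
Then $y=\frac\nu{1+\nu}(t-b\cdot z)$, $\det A=1+\nu$ and $(A^{\mathsf T})^{-1}n=v(n)$. For a Schwartz function $\Phi$ with Fourier transform $\hat\Phi(v)=\int\Phi(z)e^{-2\pi iv\cdot z}\,dz$, Poisson summation and~\eqref{eq:id} give
\begin{equation}\label{eq:poisson}
(1+\nu)\sum_{x\in\Z^r}\Phi(Ax-\nu tq)=\sum_{n\in\Z^r}\hat\Phi(v(n))\,e^{-i\omega(n)t}.
\end{equation}
Let $\varphi_t$ be the centered Gaussian density with covariance $t\,\mathrm{diag}(q)$. For $\Phi=\varphi_t$, the right-hand side of~\eqref{eq:poisson} is the sum in the lemma, after replacing $n$ by $-n$. Put $\psi_t(z):=t^{-r/2}(1+|z|/\sqrt t)^{-r-1}$. By~\eqref{eq:p} and Lemma~\ref{lem:geo}, it suffices to prove the following three claims:
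\begin{itemize}
\item[(i)] $P_x(y)\leq C\psi_t(z)/(1+|z|/\sqrt t)$ for all $x$;
\item[(ii)] $\sup_x|P_x(y)-\varphi_t(z)|/\psi_t(z)\to0$ as $\min(t,\nu)\to\infty$;
\item[(iii)] $(1+\nu)\sum_x\psi_t(z)\leq C(1+\NN(\eta_0/t))$.
\end{itemize}

\medskip\noindent(i) Let $\Pi_a$ be Poisson with mean $a\geq0$. For real $\theta$,
\[
\PP(\Pi_a=k)=e^{-\theta(k-a)+a(e^\theta-1-\theta)}\,\PP(\Pi_{ae^\theta}=k).
\]
We take $\theta=\pm(1+a)^{-1/2}$ and use the standard bound $\max_k\PP(\Pi_a=k)\leq C(1+a)^{-1/2}$. Applied to each coordinate, this gives
\[
P_x(y)\leq C(1+y)^{-r/2}e^{-|z|/\sqrt{1+y}},\qquad y\geq0.
\]
If $|b\cdot z|\leq t/2$, then $t/4\leq y\leq3t/2$ and (i) follows. Otherwise $|z|\geq ct$ and $1+y\leq C|z|$. Then $P_x(y)\leq Ce^{-c\sqrt{|z|}}\leq C|z|^{-r-2}$, which again implies (i).

\medskip\noindent(ii) Fix $a>0$. On $|z|\leq a\sqrt t$ we have $y/t\to1$ uniformly, so Stirling's formula gives $t^{r/2}|P_x(y)-\varphi_t(z)|\to0$ uniformly. On $|z|>a\sqrt t$, both $P_x(y)$ and $\varphi_t(z)$ are at most $C\psi_t(z)/a$, the former by (i). Now let $a\to\infty$.

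\medskip\noindent(iii) Fix a non-negative Schwartz function $\Phi_0$ that is at least $1$ on $[0,1]^r$ and whose Fourier transform is supported in $\{v:\sum_jq_jv_j^2\leq\eta_0\}$. Apply~\eqref{eq:poisson} to the translates of $\Phi_0(\cdot/\sqrt t)$. Only the points with $Q(n)\leq\eta_0/t$ contribute to the right-hand side. Hence every axis-parallel cube of side $\sqrt t$ contains at most
\[
\frac{C\,t^{r/2}\big(1+\NN(\eta_0/t)\big)}{1+\nu}
\]
of the points $z$. Tiling $\R^r$ by such cubes and using $\sum_{l\in\Z^r}(1+|l|)^{-r-1}<\infty$ proves (iii).\qed

\end{document}
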